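# Quantifying Redundancy in Mixed Policies: How Much a Context Can Be Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows the causal graph of its environment can discard contexts that never raise its optimal reward. Lee and Bareinboim (2020) gave graphical conditions for doing so. We ask what the graph says about the contexts that cannot be discarded. The *worth* of a context is the supremum of the reward lost by ignoring it, over all compatible models with finite domains and rewards in $[0,1]$. Since domain sizes are unbounded, one may expect that any positive loss can be amplified toward 1. We prove this when the remaining contexts are nested, and show that it fails in general. A context in a seven-variable scope has worth exactly $3-2\sqrt2$, and the worths of single contexts are dense in $[0,1]$. We also construct scopes that are non-redundant under optimality, although arbitrarily many of their contexts can be dropped together at an arbitrarily small loss in every such model. Hence even a complete test for exact redundancy can leave an exponential saving in policy size undetected.

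## 1 Introduction

An agent acting in a causal environment must choose which variables to set and which to consult when setting them. Lee and Bareinboim [1] call such a choice a *mixed policy scope*. Each context has a price: it must be measured or communicated, and it multiplies the size of a decision rule. It is therefore useful to know, before collecting data, what could be lost by doing without it.

Work on the value of information [2] has produced graphical tests for this loss to be zero [1, 3]. Complete tests are known for a single decision [4] and for chance observations in soluble diagrams [5]. Carey, Lee and Evans [6] prove part of the criterion of [1] necessary beyond the soluble case, and a recent survey lists the general characterization as open [7]. Graphs have also been used to rank observations by value [8]. None of these results bounds the size of a positive loss. The closest quantitative work is by Berker et al. [9]. They fix an extensive-form tree, and thus all domain sizes, and maximize the gain ratio from added information over payoffs. That ratio is always rational and attained. We fix only the graph.

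It is not obvious that any numerical bound survives when the domain sizes are free. Consider a state $C$, five actions $A,B,W,D,T$, and a reward $Y$ with parents $C$ and $T$, under the scope

$$\mathcal S_\diamond=\{\langle A,\{C\}\rangle,\ \langle B,\{C\}\rangle,\ \langle W,\{A,B\}\rangle,\ \langle D,\{B,W\}\rangle,\ \langle T,\{W,D\}\rangle\}.$$

Let $A,B,W,D$ take $2,3,3,2$ values, and reward $T$ for naming one of six equally likely states. The agent can always succeed. If $D$ ignores $W$, it succeeds with probability at most $5/6$. This five-versus-six gap was observed in network coding by Cui, Ji, Yu and Zeng [10]. It shows that no sound redundancy test can delete $W$ from the contexts of $D$. Nevertheless, we prove that the deletion preserves more than 82.8% of the optimal reward for *all* finite domains, state distributions and rewards in $[0,1]$.

**Contributions** All results concern finite domains and rewards in $[0,1]$.

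1. The worst-case loss from moving to a scope with nested contexts is 0 or 1 (Prop. 1).
2. In $\mathcal S_\diamond$, the worth of $W$ for $D$ is exactly $3-2\sqrt2$ (Thm. 1). To our knowledge, no worth strictly between 0 and 1 was previously known. For *relay scopes*, a class containing $\mathcal S_\diamond$, we characterize graphically when the worth is below 1 (Thm. 2).
3. For all $m,r\ge1$, some scope on $m+r+10$ variables is non-redundant under optimality and has $r$ contexts of joint worth $\Theta(2^{-m})$ (Thm. 3).
4. The worths of single contexts are dense in $[0,1]$, even in graphs without unobserved confounders (Thm. 4).

As in Sec. 3 of [1], we compare given scopes. Our examples describe agents whose actions have limited access to information, such as teams with fixed communication links. We do not claim that these scopes would be optimal if every action could observe $C$.

**Preliminaries** A *model* compatible with a causal graph $\mathcal G$ is a structural causal model in which each variable is a function of its parents and of exogenous noise, with confounding allowed only as indicated by bidirected edges. A mechanism may ignore some of its arguments. The model chooses a finite nonempty domain for each endogenous variable $V$, of size $|V|$, and the reward $Y$ takes values in $[0,1]$.

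We recall the following from [1]. A *scope* $\mathcal S$ is a set of pairs $\langle X,\mathbf C_X\rangle$, each consisting of an action and its contexts, none of which is $Y$. The graph $\mathcal G_{\mathcal S}$, in which the edges into each action are replaced by edges from its contexts, must be acyclic. A *policy* $\boldsymbol\pi$ gives a rule $\pi(x\mid\mathbf c_X)$ for each action. With $\mathbf O$ denoting the contexts that are not actions,

$$P_{\boldsymbol\pi}(y)=\sum_{\mathbf x,\mathbf o}P_{\mathbf x}(y,\mathbf o)\prod_X\pi(x\mid \mathbf c_X).\tag{1}$$

The optimal expected reward $\mu^*_{\mathcal S}$ is attained by a deterministic policy [1, Prop. 1], so we consider only deterministic policies. A *sub-scope* is a scope obtained by deleting actions or contexts. A scope is *non-redundant under optimality* (NRO) if, in some model, it strictly outperforms all its proper sub-scopes.

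## 2 Worth of Contexts: Fundamentals & Basic Results

**Definition 1 (Worth).** For scopes $\mathcal S,\mathcal S'$ over the same graph $\mathcal G$, let

$$\omega(\mathcal S,\mathcal S')=\sup_{\mathcal M\sim\mathcal G}\big(\mu^*_{\mathcal S}-\mu^*_{\mathcal S'}\big).$$

If $\mathcal S'$ is obtained by deleting contexts from $\mathcal S$, this number is the *worth* of those contexts.

Constant rewards show that $\omega\in[0,1]$. The redundancy and dominance criteria of [1, Thms. 2 and 3] are sufficient conditions for $\omega=0$. For many familiar scopes, the only other possibility is $\omega=1$.

**Proposition 1 (Zero–one law).** *Suppose the actions of $\mathcal S'$ can be ordered so that $\mathbf C_{X_1}\subseteq\dots\subseteq\mathbf C_{X_k}$. Then $\omega(\mathcal S,\mathcal S')\in\{0,1\}$ for every scope $\mathcal S$.*

This covers the observational scope, single actions, contextual bandits and perfect recall. The proof amplifies a gap by running independent copies of a model. It is given, with the other deferred proofs, in the appendix.

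**Two basic arguments** The first is *fixing*, which underlies [1, Thm. 2]. If some exogenous variables are independent of the others, they have a value at which the conditional expected reward of a given policy is at least its mean.

The second verifies NRO. Suppose every action of $\mathcal S$ has a context and has a constant natural mechanism. A policy of a proper sub-scope is then a policy of $\mathcal S$ in which some rule ignores a context. So $\mathcal S$ is NRO if, in such a model, every rule of every optimal policy depends on all its contexts.

## 3 Contexts of Intermediate Worth

We first study scopes in which actions pass information from a state to a final decision.

**Definition 2 (Relay scope).** Let $C\to Y$ and $T\to Y$ be the only edges of $\mathcal G$. A *relay scope* intervenes on all variables except $C$ and $Y$. A *cut* is a set of actions meeting every directed path from $C$ to $T$ in $\mathcal G_{\mathcal S}$. Given the action domains, the *throughput* $N(\mathcal S)$ is the largest number of values that $T$ can take under one policy, when $C$ may have any finite domain.

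Throughput is a mixed-alphabet version of the dispersion of Riis and Gadouleau [11]. The values on a cut determine $T$, so

$$N(\mathcal S)\le\kappa(\mathcal S):=\min_{\text{cuts }\Gamma}\ \prod_{X\in\Gamma}|X|.\tag{2}$$

**Lemma 1.** *For relay scopes $\mathcal S,\mathcal S'$ over the same graph, every model satisfies $\mu^*_{\mathcal S'}\ge\min\{1,N(\mathcal S')/N(\mathcal S)\}\,\mu^*_{\mathcal S}$. For any action domains, some model attains equality with $\mu^*_{\mathcal S}=1$.*

The next lemma supplies policies for the four middle actions of $\mathcal S_\diamond$. Part (i) is McNaughton's wrap-around scheduling rule [12] in our notation. Part (ii), needed in Sec. 4, shows that a coarse summary of $W$ is nearly as useful to $D$ as $W$ itself.

**Lemma 2.** *For each value $w$ of $W$, let $n_w$ be an integer with $0\le n_w\le\min\{|B|,|D|\}$, and suppose $\sum_w n_w\le|A||B|$. The pairs $(w,t)$ with $0\le t<n_w$ can be encoded as values of $(A,B)$ so that a rule $W(A,B)$ returns $w$, and both of the following hold.*

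*(i) Some rule $D(B,W)$ returns $t$.*

*(ii) For each integer $J\ge1$, there are a map $h$ with at most $J$ values, a rule $D(B,h(W))$ and a decoder that, for every $w$, recovers at least $(1-1/J)n_w$ of the indices $t$ from $(W,D)$.*

Let $\mathcal S'_\diamond$ be $\mathcal S_\diamond$ with $W$ deleted from the contexts of $D$.

**Theorem 1.** *The relay scope $\mathcal S_\diamond$ is NRO. Every model satisfies $\mu^*_{\mathcal S'_\diamond}\ge(2\sqrt2-2)\,\mu^*_{\mathcal S_\diamond}$, and*

$$\omega(\mathcal S_\diamond,\mathcal S'_\diamond)=3-2\sqrt2 .$$

The loss comes from rounding. Without $W$, the action $D$ partitions the values of $B$, and the classes must have integer sizes. The constant $2\sqrt2-2$ also occurs as a bound on an integrality gap in budgeted allocation [13].

The same example quantifies the harm of intervening. Add the edges $B\to D$ and $W\to D$ to $\mathcal G$, and let $\mathcal S^\circ$ be $\mathcal S_\diamond$ with $D$ left to its natural mechanism. That mechanism is a possibly random rule with contexts $\{B,W\}$. Hence $\mu^*_{\mathcal S^\circ}\le\mu^*_{\mathcal S_\diamond}$, with equality when the mechanism is taken from an optimal policy. The mechanism does not affect $\mathcal S'_\diamond$, so $\omega(\mathcal S^\circ,\mathcal S'_\diamond)=3-2\sqrt2$ as well.

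### 3.1 A Graphical Criterion for Worth Below One

**Theorem 2.** *Let $\mathcal S,\mathcal S'$ be relay scopes over the same graph, and let $\nu$ be the number of inclusion-minimal cuts of $\mathcal S'$. If every cut of $\mathcal S'$ is a cut of $\mathcal S$, then $\omega(\mathcal S,\mathcal S')\le1-1/\nu$. Otherwise $\omega(\mathcal S,\mathcal S')=1$. In particular, a single context in a relay scope has worth 1 if and only if its edge lies on a chordless directed path from $C$ to $T$.*

In $\mathcal S_\diamond$, every directed path from $C$ to $T$ through $W\to D$ has the chord $W\to T$. Each of the other seven context edges lies on a chordless path and has worth 1.

## 4 Nearly Redundant Contexts and the Range of Worth

To make a worth small, we would like to give $D$ a few helper actions that summarize $W$, as in Lemma 2(ii). A model can defeat this by giving the helpers one-point domains. We therefore arrange that the contexts of interest receive their useful information through *all* the helpers in series. A model that disables one helper then also makes those contexts useless.

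**Construction** Fix integers $m,L,r\ge1$. There are actions $K,Q,T$ and $L$ *blocks*. Block $i$ has actions $A_i,B_i,W_i,D_i$, helper actions $H_{i,1},\dots,H_{i,m}$, and a non-action variable $F_i$. Arrange $K$ and the helpers in the *chain*

$$K,\ H_{1,1},\dots,H_{1,m},\ H_{2,1},\dots,H_{L,m}.$$

The other non-action variables are $C$, $Y$ and $\mathbf R=\{R_1,\dots,R_r\}$. The only edges of $\mathcal G$ are given by

$$pa(Y)=\{C,T\},\qquad pa(F_i)=\{K,Q,W_i\},\qquad pa(R_r)=\{H_{L,m},R_1,\dots,R_{r-1}\}.$$

For $0\le j\le L$, define the scope $\mathcal S_j$ as follows.

| Action | Contexts in $\mathcal S_j$ |
|---|---|
| $K,\ A_i,\ B_i$ | $C$ |
| $W_i$ | $A_i,\ B_i$ |
| $H_{i,l}$ | $W_i$ and the preceding variable of the chain |
| $Q$ | $W_1,\dots,W_L$ and $\mathbf R$ |
| $D_i$ | $B_i,\ K,\ F_i,\ H_{i,1},\dots,H_{i,m}$, and also $W_i$ if $i>j$ |
| $T$ | $K$ and all $W_i,\ D_i$ |

The induced graph is acyclic. Let $\mathcal S'_j$ be $\mathcal S_j$ with $\mathbf R$ deleted from the contexts of $Q$, and put $\omega_j=\omega(\mathcal S_j,\mathcal S'_j)$.

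**Lemma 3.** *The following hold in every model.*

*(a) $\mu^*_{\mathcal S'_0}=\mu^*_{\mathcal S_0}$.*

*(b) If every helper has at least two values, then $\mu^*_{\mathcal S'_j}\ge(1-2^{-m})\,\mu^*_{\mathcal S'_{j-1}}$ for $1\le j\le L$.*

*(c) If some helper has one value, then $\mu^*_{\mathcal S'_j}=\mu^*_{\mathcal S_j}$ for all $j$.*

For lower bounds, we treat $K$ as a key and $F_i$ as a gate that reveals information about $W_i$ only when $Q=K$. The action $Q$ needs $\mathbf R$ to learn the key.

**Lemma 4.** *(a) If $L=1$, then $\omega_1\ge2^{-m-6}$.*

*(b) If $\gamma\ge2$ is an integer and $L\ge22\gamma^m\ln\gamma$, then $\omega_L\ge1-2/\gamma$.*

*(c) If $L=1$, then $\mathcal S_1$ is NRO.*

**Theorem 3.** *For all $m,r\ge1$, there are a graph on $m+r+10$ variables without bidirected edges, an NRO scope $\mathcal S$, and a scope $\mathcal S'$ obtained by deleting $r$ contexts of one action, such that every model satisfies $\mu^*_{\mathcal S'}\ge(1-2^{-m})\mu^*_{\mathcal S}$, and*

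$$2^{-m-6}\le\omega(\mathcal S,\mathcal S')\le2^{-m}.$$

*Proof.* Take $L=1$, $\mathcal S=\mathcal S_1$ and $\mathcal S'=\mathcal S'_1$. If a helper has one value, apply Lemma 3(c). Otherwise, parts (b) and (a) give $\mu^*_{\mathcal S'_1}\ge(1-2^{-m})\mu^*_{\mathcal S_0}\ge(1-2^{-m})\mu^*_{\mathcal S_1}$. Lemma 4(a,c) gives the rest. ∎

No sound test for exact redundancy deletes anything from this scope. Yet accepting a loss of $2^{-m}$, independently of $r$, shrinks the decision table of $Q$ by a factor $2^r$ when the $R_l$ are binary.

**Theorem 4 (Density).** *For all $0\le\alpha<\beta\le1$, there are a graph without bidirected edges, a scope, and a single non-action context of one action whose worth lies in $(\alpha,\beta)$.*

*Proof.* Take $r=1$. Choose $m$ with $2^{-m}<\beta-\alpha$, an integer $\gamma$ with $1-2/\gamma>\alpha$, and $L=\lceil22\gamma^m\ln\gamma\rceil$. Lemmas 3(a) and 4(b) give $\omega_0=0$ and $\omega_L>\alpha$.

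The scope $\mathcal S_{j-1}$ is $\mathcal S_j$ with one more context. If all helpers have at least two values, Lemma 3(b) therefore gives

$$\mu^*_{\mathcal S_j}-\mu^*_{\mathcal S'_j}\le\mu^*_{\mathcal S_{j-1}}-(1-2^{-m})\mu^*_{\mathcal S'_{j-1}}\le\omega_{j-1}+2^{-m}.$$

In all other models the left side is zero, by Lemma 3(c). Thus $\omega_j\le\omega_{j-1}+2^{-m}$, and the first $j$ with $\omega_j>\alpha$ has $\omega_j<\beta$. ∎

The proof shows that one of $L$ explicit scopes works, without identifying which. All four theorems remain true if one-point domains are forbidden, because the upper bounds hold model by model and no witness model uses such a domain.

## 5 Conclusions

Over finite-domain models, a causal graph can place a nontrivial numerical bound on the value of a non-redundant context. The sharp bound can be irrational, and the possible bounds are dense in $[0,1]$. Exact pruning can therefore be improved by an exponential factor in table size, at an arbitrarily small loss certified by the graph. No intermediate bound is possible when the replacement scope has nested contexts. We have not determined exactly which numbers occur as worths, nor characterized worth below one outside relay scopes.

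## A Worth of Contexts

**Proof of Proposition 1.** Suppose $\omega>0$. Choose a model $\mathcal M$ and a number $\tau$ with $\mu':=\mu^*_{\mathcal S'}<\tau<\mu^*_{\mathcal S}$. By acyclicity, a natural mechanism that reads $Y$ cannot affect $Y$ under any policy, so we may assume that none does.

No action is its own context, so only earlier actions can be contexts of $X_i$. Let $\mathbf O_i$ be the non-action contexts that first appear at $X_i$. After substituting earlier rules into later ones, a policy of $\mathcal S'$ is exactly a choice of each $x_i$ as a function of $\mathbf o_1,\dots,\mathbf o_i$. By (1) and backward induction, for every $\phi\ge0$,

$$\max_{\boldsymbol\pi\sim\mathcal S'}\mathbb E_{\boldsymbol\pi}\phi(Y)=\sum_{\mathbf o_1}\max_{x_1}\cdots\sum_{\mathbf o_k}\max_{x_k}\sum_y\phi(y)P_{\mathbf x}(y,\mathbf o).\tag{3}$$

Take $n$ independent copies of $\mathcal M$, so that each variable becomes an $n$-tuple. For $\phi=\exp(\theta\sum_l y_l)$, the innermost sum in (3) is a product of $n$ nonnegative factors, one per copy. Sums and maxima over tuples preserve this form. So (3) equals the $n$-th power of its value for one copy.

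Put $\theta=(\tau-\mu')/2$. Since $e^{\theta y}\le1+\theta y+\theta^2$ on $[0,1]$, Markov's inequality gives, for every policy of $\mathcal S'$,

$$P\Big(\sum_l Y_l\ge n\tau\Big)\le e^{n(\theta\mu'+\theta^2-\theta\tau)}=e^{-n\theta^2}.$$

Under $\mathcal S$, using an optimal policy in each copy makes this probability tend to 1. Replace the reward by the indicator of this event. The resulting models are compatible with $\mathcal G$, and their gaps tend to 1. ∎

## B Contexts of Intermediate Worth

**Proof of Lemma 1.** Write $N=N(\mathcal S)$ and $N'=N(\mathcal S')$. Let $\bar y(c,t)$ be the mean reward when $C=c$ and $T$ is set to $t$. We claim that

$$\mu^*_{\mathcal S}=\max_{|\mathcal T|=N}\ \mathbb E\max_{t\in\mathcal T}\bar y(C,t),\tag{4}$$

where $\mathcal T$ ranges over subsets of the domain of $T$. Every policy gives $T$ at most $N$ values, which proves "$\le$".

For "$\ge$", take a policy that gives $N$ distinct outputs on auxiliary inputs $c_1,\dots,c_N$, and relabel these outputs to form $\mathcal T$. Every action observing $C$ first replaces it by the $c_i$ whose output is best for $C$, with a common rule for ties. This proves (4).

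If $N'\ge N$, then (4) gives $\mu^*_{\mathcal S'}\ge\mu^*_{\mathcal S}$. Otherwise, a uniformly random $N'$-subset of an optimal $\mathcal T$ contains the best element for $C$ with probability $N'/N$. Rewards are nonnegative, so the inequality follows. For equality, let $C$ be uniform on $N$ values of $T$ and let $Y=\mathbf 1[T=C]$. ∎

**Proof of Lemma 2.** Identify each domain with an initial segment of the nonnegative integers. Put $b=|B|$, $d=|D|$ and $s_w=\sum_{w'<w}n_{w'}$. Encode $(w,t)$ by

$$A=\lfloor(s_w+t)/b\rfloor,\qquad B=(s_w+t)\bmod b.$$

This pair determines $s_w+t$, and hence $w$. Since $t<\min\{b,d\}$, the rule $D=(B-s_W)\bmod b$ returns $t$ on encoded inputs. This proves (i).

For (ii), put $\sigma_w=s_w\bmod b$, $h(w)=\lfloor J\sigma_w/b\rfloor$ and $c_h=\lceil hb/J\rceil$. The integer $e_w=\sigma_w-c_{h(w)}$ lies in $[0,b/J)$. Use the rule

$$D=\big((B-c_{h(W)})\bmod b\big)\bmod d.$$

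For $t<\min\{n_w,b-e_w\}$, it returns $(e_w+t)\bmod d$, so $t=(D-e_W)\bmod d$. Finally, $b-e_w\ge(1-1/J)b\ge(1-1/J)n_w$. ∎

**Proof of Theorem 1.** Let $a,b,p,d$ be the domain sizes of $A,B,W,D$. By (2),

$$N(\mathcal S_\diamond)\le\min\{|T|,\kappa_0\},\qquad \kappa_0=\min\{ab,bp,pd\}.$$

Under $\mathcal S'_\diamond$, the rule of $D$ partitions the values of $B$ into classes of sizes $b_1,\dots,b_d\ge0$. On class $i$, the action $W$ takes at most $\min\{p,ab_i\}$ values, and these bounds can be attained simultaneously. Hence

$$N(\mathcal S'_\diamond)=\min\{|T|,N_0\},\qquad N_0=\max_{b_1+\dots+b_d=b}\ \sum_i\min\{p,ab_i\}.$$

Put $x=p/a$ and $z=b/d$. Let $g$ be the piecewise linear function that agrees with $i\mapsto\min\{x,i\}$ at the nonnegative integers. It is concave and nondecreasing, with $g(0)=0$. By concavity a balanced partition is optimal, so

$$N_0=ad\,g(z),\qquad\kappa_0=ad\min\{z,zx,x\}.$$

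*Upper bound on the worth.* If $x\le1$, then $g(z)=\min\{zx,x\}$ and $N_0=\kappa_0$. Otherwise, write $x=q+f$ with an integer $q\ge1$ and $0\le f<1$. Then $g(x)=q+f^2$. Concavity and monotonicity give $g(z)\ge\min\{z,x\}\,g(x)/x$. Therefore

$$\frac{N_0}{\kappa_0}\ge\frac{q+f^2}{q+f}\ge\frac{1+f^2}{1+f}=(1+f)+\frac2{1+f}-2\ge2\sqrt2-2.\tag{5}$$

Taking minima with $|T|$ preserves this bound, and Lemma 1 gives the claimed inequality between rewards.

*Lower bound on the worth.* Take $a=d=u$, $b=p=v$ and $|T|=uv$, where $u<v<2u$. Lemma 2(i), with every $n_w=u$, gives $N(\mathcal S_\diamond)=uv$. Here $x=z=1+f$, so the ratio of throughputs is exactly $(1+f^2)/(1+f)$. It tends to $2\sqrt2-2$ as $v/u\to\sqrt2$. Apply the equality case of Lemma 1.

*NRO.* Use that equality model with $u=2$, $v=3$ and constant natural mechanisms for the actions. Reward 1 requires throughput 6. Deleting $W\to D$ leaves throughput 5. Every other deletion creates a cut with fewer than six joint values:

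- deleting $C\to A$ or $A\to W$ creates $\{B\}$;
- deleting $C\to B$ creates $\{A\}$;
- deleting $B\to W$ creates $\{A,D\}$;
- deleting $B\to D$ or $D\to T$ creates $\{W\}$;
- deleting $W\to T$ creates $\{D\}$. ∎

**Proof of Theorem 2.** We first show that $N(\mathcal S')\ge\kappa'/\nu$, where $\kappa'=\kappa(\mathcal S')$. The argument is a one-shot form of random coding [14]. Choose all entries of all decision tables independently and uniformly, and fix two distinct values of $C$.

If an action $X$ receives different context values in the two runs, let $\xi_X$ indicate that its outputs agree. Otherwise, let $\xi_X$ be a fresh Bernoulli variable of mean $1/|X|$. Exposing the tables in topological order shows that the $\xi_X$ are independent, with means $1/|X|$. A directed path from $C$ to $T$ whose actions all have $\xi_X=0$ carries the difference to $T$. So $T$ agrees in the two runs only if $\{X:\xi_X=1\}$ contains a minimal cut. This has probability at most $\nu/\kappa'$.

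With $M$ inputs, some policy therefore has at most $M+M^2\nu/\kappa'$ ordered pairs of inputs with equal outputs. By Cauchy–Schwarz, it has at least $M^2/(M+M^2\nu/\kappa')$ distinct outputs. Letting $M\to\infty$ proves the bound.

If every cut of $\mathcal S'$ is a cut of $\mathcal S$, then $\kappa'\ge\kappa(\mathcal S)\ge N(\mathcal S)$, and Lemma 1 gives $\omega\le1-1/\nu$. Otherwise, some directed path from $C$ to $T$ under $\mathcal S$ avoids a cut $\Gamma$ of $\mathcal S'$. Give $n$ values to the actions on that path and two to all others. Then $N(\mathcal S)\ge n$ and $N(\mathcal S')\le2^{|\Gamma|}$. Letting $n\to\infty$ gives $\omega=1$.

Finally, let $\mathcal S'$ differ from $\mathcal S$ by the deletion of one edge. If a chordless path uses that edge, the actions off the path form a cut of $\mathcal S'$ but not of $\mathcal S$. Conversely, given such a cut, a shortest path avoiding it under $\mathcal S$ is chordless and uses the edge. ∎

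## C Nearly Redundant Contexts and the Range of Worth

**Proof of Lemma 3.** *(c)* Take an optimal policy of $\mathcal S_j$. Since one helper is constant, it and all later helpers are functions of $W_1,\dots,W_L$. Fix the noise of $\mathbf R$ without decreasing the expected reward. Then $\mathbf R$ is also a function of $W_1,\dots,W_L$, and $Q$ can compute this function itself. No variable outside $\mathbf R\cup\{Q\}$ reads $\mathbf R$, so $\mathcal S'_j$ attains the same reward in the original model.

*(a) and (b).* For (a), start with an optimal policy of $\mathcal S_0$ and put $I=\{1,\dots,L\}$. For (b), start with an optimal policy of $\mathcal S'_{j-1}$ and put $I=\{j,\dots,L\}$. Fix the noise of $\mathbf R$ and of the $F_i$ with $i\in I$, without decreasing the expected reward. Call the result the *reference system*. We imitate it in the original model.

*Step 1: index the outputs.* In the reference system, $\mathbf Z=(K,W_1,\dots,W_L)$ is a function of $C$. All helpers, $Q$, and the $F_i$ with $i\in I$ are functions of $\mathbf Z$. Thus $D_i=\delta_i(\mathbf Z,B_i)$ for some function $\delta_i$, for each $i\in I$.

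Let $\mathcal B_i(w)$ be the set of values of $B_i$ that, with some value of $A_i$, make the rule of $W_i$ return $w$. Put $n_i(w)=\min\{|D_i|,|\mathcal B_i(w)|\}$. Each input pair produces only one $w$, so $\sum_w n_i(w)\le|A_i||B_i|$. These numbers satisfy the hypotheses of Lemma 2.

For each $\mathbf z$, the set $\delta_i(\mathbf z,\mathcal B_i(w_i))$ has at most $n_i(w_i)$ elements. Number them from zero, and let $t_i<n_i(w_i)$ be the number of the reference value of $D_i$. Then $t_i$ is a function of $C$, and $(\mathbf Z,t_i)$ determines that reference value.

*Step 2: recode the blocks in $I$.* For $i\in I$, let $A_i$ and $B_i$ compute $(w_i,t_i)$ from $C$ and encode it by Lemma 2, with the corresponding rule for $W_i$. Keep the rules of $K$ and of all blocks outside $I$. Keep the rule of $Q$ in case (b), and make it constant in case (a).

The tuple $\mathbf Z$ is the same function of $C$ as before. In case (b), so is $Q$, which reads only the $W_i$. Blocks outside $I$ precede those in $I$ on the chain, so they too produce their reference values.

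In every recoded block where $D_i$ may read $W_i$, let it return $t_i$ by Lemma 2(i). In case (a), this covers all blocks. The action $T$ reconstructs its reference contexts and applies its original rule. This gives $\mu^*_{\mathcal S'_0}\ge\mu^*_{\mathcal S_0}$, and the reverse inequality is immediate.

*Step 3: block $j$ in case (b).* For each $w$ with $n_j(w)>0$, choose a uniformly random cyclic shift of $\{0,\dots,n_j(w)-1\}$. Apply the shift for $w_j$ to $t_j$ before encoding. This does not change $\mathbf Z$.

Use Lemma 2(ii) with $J=2^m$. The $m$ helpers of block $j$ output the binary digits of $h(W_j)$, so $D_j$ can apply the rule of that lemma. The action $T$ decodes, undoes the shift, and proceeds as in Step 2.

For every value of the exogenous variables, $T$ takes its reference value with probability at least $1-2^{-m}$ over the shifts. Rewards are nonnegative, so some fixed choice of shifts obtains at least $1-2^{-m}$ times the reference reward. ∎

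The lower bounds use one counting fact.

**Lemma 5.** *Let $|A|=|D|=n-1$ and $|B|=|W|=n$. Let $W$ be a function of $(A,B)$, and let $D=\delta(B,W)$. Suppose that, on some set of $s$ values $w$, there are at most $J$ distinct functions $\delta(\cdot,w)$. Then $(W,D)$ takes at most $n(n-1)-(s/2-J)$ values.*

*Proof.* Say $(W,D)$ takes $n(n-1)-\Delta$ values. For each, choose an input producing it and mark the corresponding cell $(B,W)$ of an $n\times n$ table. A cell determines the output, so the marked cells are distinct. Each row has at most $|A|=n-1$ marks, and each column has at most $|D|=n-1$.

There are thus $n+\Delta$ blank cells, with at least one in each row and column. It follows that at most $\Delta$ columns have more than one blank, and that any set of at most $2J$ rows contains at most $2J+\Delta$ blanks.

If column $w$ has exactly one blank, $\delta(\cdot,w)$ maps its marked rows bijectively onto the domain of $D$. So this function merges exactly one pair of rows, and the blank lies in that pair. At least $s-\Delta$ of the given columns have exactly one blank, and their pairs cover at most $2J$ rows. Hence $s-\Delta\le2J+\Delta$. ∎

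**Proof of Lemma 4.** The witness models have parameters $\gamma,n$ and share the following features.

- $K$, $Q$, the helpers and the $R_l$ take values in $\mathbb Z_\gamma$.
- $R_1,\dots,R_{r-1}$ are independent and uniform, and $R_r=H_{L,m}-\sum_{l<r}R_l$.
- $|A_i|=|D_i|=n-1$ and $|B_i|=|W_i|=n$.
- $C$ is uniform on $M=\gamma(n(n-1))^L$ values, $T$ has the same domain, and $Y=\mathbf 1[T=C]$.
- The actions have constant natural mechanisms.

*(a) and (b).* Put $J=\gamma^m$ and $n=8J$. Let $F_i=W_i$ if $Q=K$, and $F_i=\bot$ otherwise.

Under $\mathcal S_L$, the helpers copy $K$ and $Q$ returns $\sum_lR_l=K$. Each $D_i$ then learns $W_i$ from $F_i$. By Lemma 2(i), each block carries $n(n-1)$ messages, while $K$ carries $\gamma$. Hence $\mu^*_{\mathcal S_L}=1$.

Under any policy of $\mathcal S'_L$, we have $Q=q(W_1,\dots,W_L)$ for some function $q$. The reward is at most $1/M$ times the number of attainable tuples $(K,W_1,D_1,\dots,W_L,D_L)$.

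For (a), take $\gamma=2$ and $L=1$. For each key $k$, let $s_k$ count the values $w$ with $q(w)\ne k$, so that $s_0+s_1=n$. Given $k$, the action $D_1$ is a function of $(B_1,W_1)$. On those $s_k$ values, it depends on $W_1$ only through the helpers, which have $J$ joint values. Applying Lemma 5 for both keys leaves at most $M-(n/2-2J)=M-2J$ tuples. The gap is at least $2J/(2n^2)=2^{-m-6}$.

For (b), at most $M/\gamma$ tuples satisfy $K=q(W_1,\dots,W_L)$. In all other tuples, every $F_i$ equals $\bot$. Given $K$ and $W_1,\dots,W_{i-1}$, the helpers of block $i$ are functions of $W_i$ with at most $J$ joint values. Lemma 5, with $s=n$ and $F_i$ set to $\bot$, leaves at most $n(n-1)-3J$ choices for $(W_i,D_i)$. Counting block by block gives

$$\mu^*_{\mathcal S'_L}\le\frac1\gamma+\Big(1-\frac{3}{64J}\Big)^L\le\frac2\gamma.$$

*(c)* Drop the block index, and take $\gamma=2$ and $n=2^{m+2}$. Let $B$ and $W$ range over $\{0,\dots,n-1\}$, and let $e_0(w),\dots,e_m(w)$ be the binary digits of $\lfloor w/2\rfloor$. Now let the gate be binary:

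$$F=e_0(W)\,\mathbf 1[Q=K].$$

*Reward 1 is attainable.* Identify $C$ with $(K,A,B)$, and let $W$ be the $A$-th element of $\{0,\dots,n-1\}\setminus\{B\}$. Put $H_l=H_{l-1}\oplus e_l(W)$, where $H_0=K$. From $\mathbf R$ and $W$, the action $Q$ computes and returns $K$, so $F=e_0(W)$.

From $K$, $F$ and the helpers, $D$ learns $\lfloor W/2\rfloor$. It returns $B$ if $B\le2\lfloor W/2\rfloor$, and $B-1$ otherwise. This merges only two values of $B$, one of which is the excluded value $W$. So $T$ recovers $B$, then $A$, and hence $C$.

*Every context is needed.* Take any policy with reward 1, and fix any values of $R_1,\dots,R_{r-1}$. The maps

$$C\mapsto(K,A,B)\mapsto(K,W,D)\mapsto T$$

compose to the identity and join sets of equal size, so they are bijections. Hence $K,A,B$ depend on $C$, and $T$ depends on all three of its contexts. The action $W$ depends on $A$, which has no other child. It depends on $B$ because it takes $n>|A|$ values. The action $D$ depends on $B$ because its other contexts are functions of $(K,W)$.

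For a fixed key, $D$ is a function of $(B,W)$ and $(A,B)\mapsto(W,D)$ is a bijection. So each value of $B$ occurs with exactly $n-1$ values of $W$, and conversely. Let $o(w)$ be the value of $B$ that never occurs with $w$. Then $o$ is a permutation determined by the rule of $W$ alone.

Let $\varphi_k(w)\in\{0,1\}^{m+1}$ be the value of $(H_1,\dots,H_m,F)$ when $K=k$ and $W=w$. At $(k,\varphi_k(w))$, the rule of $D$ is injective on the values of $B$ other than $o(w)$. It therefore merges exactly one pair, which contains $o(w)$. Each fiber of $\varphi_k$ thus has at most two elements. Since $n=2\cdot2^{m+1}$, we obtain:

(∗) For each $k$ and each $\varphi\in\{0,1\}^{m+1}$, the fiber $\varphi_k^{-1}(\varphi)$ has exactly two elements, and the pair merged by $D$ at $(k,\varphi)$ is $o(\varphi_k^{-1}(\varphi))$.

The remaining dependencies follow from (∗).

- Distinct $\varphi$ give distinct pairs, so $D$ depends on $F$ and on every helper.
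- Each $\varphi_k$ is onto. So no helper is a function of its predecessor alone, and every helper depends on $W$.
- For each key, $F=1$ on exactly $n/2$ values of $W$. Hence $Q=K$ whenever $e_0(W)=1$. At such a value of $W$, the bit $H_m$ must change with $K$, so every helper depends on its predecessor.
- The preceding item holds for all values of $R_1,\dots,R_{r-1}$. At each $w$ with $e_0(w)=1$, the rule of $Q$ is therefore the parity of $\mathbf R$ or its complement. It depends on every $R_l$.
- For a fixed key, $H_m$ takes both values among the $w$ with $F=1$, while $Q$ remains equal to the key. Thus both the parity and its complement occur, and $Q$ depends on $W$.
- If $D$ ignored $K$, then (∗) would give $\varphi_0=\varphi_1$. This is impossible, because $H_m$ changes with $K$ when $e_0(W)=1$.

Every rule of every optimal policy depends on all its contexts. By the argument in Sec. 2, $\mathcal S_1$ is NRO. ∎
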